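\documentclass[11pt]{article}
\usepackage{indentfirst,amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{prf}{\trivlist\item[\hskip\labelsep{\bf Proof.}]}{\hfill$\bullet$\endtrivlist}
\newcommand{\head}[1]{\par\vspace{5mm}{\bf #1}\par\nopagebreak\vspace{3mm}}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\Cent}{\operatorname{Cent}}

\begin{document}

\title{Time and harmonic equivalence of group systems\\ over finite groups with abelian Sylow subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{ABSTRACT}

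Mackenthun compared four encoders of a group system, the time domain and spectral domain encoders run forward and backward, and showed that they agree when the system is abelian. We study complete, time invariant, strongly controllable systems over a finite group. We show that the four encoders agree, for a suitable time invariant choice of generators, whenever the Sylow subgroups of the alphabet are abelian. The alphabet need not be solvable. Conversely, if the alphabet of a system has a nonabelian Sylow subgroup, then the system contains a strongly controllable subsystem in which time equivalence and harmonic equivalence fail for every choice of generators. For an arbitrary finite group, we find the smallest normal subgroup modulo which the encoders of every system over that group can be made to agree. We also show that time equivalence implies harmonic equivalence but not conversely, and we find the least block length that restores both for all systems of a given controllability index.

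\head{1.  INTRODUCTION}

A group system is a set of sequences that forms a group under componentwise multiplication. Kitchens \cite{KIT} proved that a closed, shift invariant group of sequences over a finite group is a shift of finite type. Forney and Trott \cite{FT}, building on the behavioral approach of Willems \cite{JW}, decomposed a strongly controllable group system into quotient groups called granules, one for each time interval. Coset representatives of the granules are called generators, and a choice of generators for all granules is a basis. Their encoder takes one generator for each interval and multiplies these generators together. Loeliger and Mittelholzer \cite{LM} developed a parallel theory for group trellises.

In a nonabelian system the order of multiplication matters. Mackenthun \cite{KM1} introduced a time domain encoder, which sorts the generators by starting time. He regarded the Forney--Trott encoder, which sorts them by length, as a spectral domain encoder. Each has a time reversed version. A system has {\it time equivalence} if the forward and backward time domain encoders agree on all inputs, and {\it harmonic equivalence} if the forward time domain and spectral domain encoders agree on all inputs. It is shown in \cite[Subsection 6.3]{KM1} that abelian systems have both properties, and that in general the outputs are related by a graph automorphism. It is also observed there that a nonabelian system can lose the two properties. The later papers \cite{KM2,KM3} study the group structure on the set of inputs, and \cite{KM3} obtains many further encoders from other normal chains. As far as we know, it has not been determined for which alphabets the equivalences can be achieved.

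Here we answer this question for complete, time invariant, strongly controllable systems over finite groups. The dividing line is not between abelian and nonabelian alphabets. Our main result, Theorem \ref{main}, shows that the following conditions on such a system $C$ are equivalent:
\begin{itemize}
\item the Sylow subgroups of the alphabet of $C$ are abelian;
\item every strongly controllable subsystem of $C$, including $C$, has a time invariant basis for which all four encoders agree;
\item every strongly controllable subsystem of $C$ has some basis with harmonic equivalence.
\end{itemize}
Thus the conclusion of the abelian theorem can be achieved over $S_3$, $A_4$, $A_5$, all groups of cubefree order, and all subgroups of direct products of these. For a nonabelian alphabet the basis has to be chosen with care, as an example in Section 3 shows. The reference to subsystems is also needed, since the system of all sequences over any group has both equivalences.

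We prove the theorem modulo an arbitrary normal subgroup, and so it says something about every finite group $A$. The abelian argument of \cite{KM1} gives agreement of the encoders modulo the commutator subgroup of $A$. We obtain agreement, for a suitable basis, modulo the subgroup generated by the commutator subgroups of the Sylow subgroups of $A$. No smaller normal subgroup works for all systems over $A$.

The proof rests on a statement about finite groups with abelian Sylow subgroups: normal sections which centralize one another can be lifted, all at once, to subgroups which commute. These groups were studied by Taunt \cite{TAU} in the solvable case and by Broshi \cite{BRO} in general. Our Lemma \ref{split} is a Frattini argument in the spirit of their decomposition theorems. We prove it directly, without any classification of simple groups. We pass from a system to a finite group by the familiar device of tail-biting. The converse uses a dual module over a ring of Laurent polynomials, a standard tool for abelian group shifts \cite{KS}.

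Section 2 fixes notation. Section 3 describes the four encoders and decides when they agree for a fixed basis. Section 4 contains the finite group theory, and Section 5 uses it to construct a basis. Section 6 proves the converse and the main theorem. Section 7 concerns individual systems with a nonabelian Sylow subgroup. There we separate harmonic equivalence from time equivalence, find the block length that restores both, and show that deciding whether a given system has a basis with time equivalence is NP-hard when the alphabet is specified by generators.

\head{2.  GROUP SYSTEMS}

Let $A$ be a finite group. As in \cite{KM1}, time is written as a superscript, so a sequence $\bc\in A^\Z$ has components $c^t=\chi^t(\bc)$. The shift $\sigma$ is given by $(\sigma\bc)^t=c^{t-1}$. A {\it system over} $A$ is a subgroup $C$ of $A^\Z$ which is closed in the product topology and satisfies $\sigma C=C$. Thus all our systems are complete and time invariant. The {\it alphabet} of $C$ is the subgroup $\chi^t(C)$ of $A$, which does not depend on $t$. A {\it subsystem} of $C$ is a system contained in $C$.

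For an interval $I$ of integers, $|I|$ is its number of points, and $C^I$ is the normal subgroup of sequences in $C$ that are the identity outside $I$. A sequence is {\it finite} if it is the identity outside a finite interval. Commutators are computed componentwise, so
\begin{equation}\label{comm}
[C^I,C^J]\subset C^{I\cap J}.
\end{equation}

The system $C$ is {\it $l$-controllable} if for all $\bc,\bc'\in C$ and all $t$, some sequence in $C$ agrees with $\bc$ before time $t$ and with $\bc'$ from time $t+l$ on. It is {\it strongly controllable} if this holds for some $l\ge0$. The least such $l$ is the {\it controllability index} $\ell$. The next lemma is standard.

\begin{lem}\label{ctl}
A system $C$ is strongly controllable if and only if its finite sequences are dense in it. In this case, if $b-a\ge\ell$, then $C^{[a,b]}$ is the product of the groups $C^{[t,t+\ell]}$ with $a\le t\le b-\ell$.
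\end{lem}

\begin{prf}
Let $C$ be $\ell$-controllable. Any sequence can be steered to the identity on both sides of a given window, so finite sequences are dense. If $\bc\in C^{[a,b]}$ and $b-a>\ell$, some $\bc'\in C^{[a,a+\ell]}$ agrees with $\bc$ at time $a$. Then $\bc'^{-1}\bc\in C^{[a+1,b]}$, and the product formula follows by induction.

Conversely, assume finite sequences are dense. By \cite{KIT} there is an $m$ such that a sequence lies in $C$ whenever each of its segments of length $m+1$ occurs in $C$. There are finitely many segments of length $m$. Hence there is an $l\ge0$ such that each $\bc\in C$ agrees on $[-m,-1]$ with some $\bd\in C$ that is the identity from time $l$ on. The sequence equal to $\bc$ before time $0$ and to $\bd$ from time $-m$ on lies in $C$. Apply this to $\bc\bc'^{-1}$ and multiply the result by $\bc'$ on the right. This shows $C$ is $l$-controllable.
\end{prf}

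Let $C$ be strongly controllable. For $I=[a,b]$ define
$$
D^I=C^{[a,b-1]}C^{[a+1,b]},\qquad \Gamma^I=C^I/D^I .
$$
The group $\Gamma^I$ is the {\it granule} of $I$ \cite{FT}. Note that $D^I$ contains $C^J$ for every proper subinterval $J$ of $I$. By Lemma \ref{ctl}, $\Gamma^I$ is trivial unless $I$ belongs to
$$
\cali=\{[t,t+k]: t\in\Z,\ 0\le k\le\ell\}.
$$
A {\it basis} is a choice, for each $I\in\cali$, of a transversal $T^I$ of $D^I$ in $C^I$ containing the identity. The elements of $T^I$ are {\it generators}. The basis is {\it constant} if $T^{I+1}=\sigma T^I$ for all $I$. A {\it tensor} $\br=(\bg^I)_{I\in\cali}$ is a choice of one generator $\bg^I\in T^I$ for each $I$.

In \cite{KM1} these notions are applied to the canonic trellis of $C$, in which each letter is accompanied by its left and right states. A sequence in $C^{[a,b]}$ is in the identity state at all times $t\le a$ and $t>b$. So the isomorphism from $C$ to its trellis preserves the groups $C^I$, and two encoders agree on $C$ exactly when they agree on the trellis. We therefore work with $C$ itself.

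\head{3.  THE FOUR ENCODERS}

Fix a strongly controllable system $C$ over $A$ and a basis. Any linear order $\prec$ on $\cali$ gives a map
$$
E_\prec(\br)=\prod_{I\in\cali}\bg^I ,
$$
where $\bg^I$ is written to the left of $\bg^J$ if $I\prec J$. Only finitely many factors are nontrivial on any finite window, and $C$ is closed, so $E_\prec(\br)$ is a well defined element of $C$. The encoders of \cite[Sections 4 and 5]{KM1}, where the lower limit of a product is written on the right, come from the following orders on intervals $[a,b]$.
\begin{center}
\begin{tabular}{llll}
encoder & & sorted by & ties broken by\\ \hline
forward time domain & $E$ & increasing $a$ & decreasing $b$\\
backward time domain & $E_Y$ & decreasing $b$ & increasing $a$\\
forward spectral domain & $E_s$ & decreasing length & decreasing $a$\\
backward spectral domain & $E_{s,Y}$ & decreasing length & increasing $a$
\end{tabular}
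\end{center}
In each of them, an interval precedes its proper subintervals. We call any order with this property, and its encoder, {\it admissible}. We say $(I,J)$ is a {\it crossing pair} if $I=[a,b]$ and $J=[a',b']$ are in $\cali$ and $a<a'\le b<b'$. Two intervals in $\cali$ are disjoint, or nested, or form a crossing pair.

Let $N\lhd A$. Sequences {\it agree} or {\it commute modulo} $N$ if their images in $(A/N)^\Z$ do. Two encoders agree modulo $N$ if their outputs do for every tensor. The basis has {\it time equivalence modulo} $N$ if $E$ and $E_Y$ agree modulo $N$, and {\it harmonic equivalence modulo} $N$ if $E$ and $E_s$ do. For $N=1$ these are the notions of \cite{KM1}. We say two sets commute if they commute elementwise.

\begin{lem}\label{swap}
The encoders $E_\prec$ and $E_{\prec'}$ agree modulo $N$ if and only if $T^I$ and $T^J$ commute modulo $N$ whenever $I\prec J$ and $J\prec' I$.
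\end{lem}

\begin{prf}
For necessity, use tensors which are the identity except at $I$ and $J$. For sufficiency, fix a time $t$. Finitely many intervals of $\cali$ contain $t$. One ordering of these can be changed into the other by interchanging adjacent terms, using only pairs on which the orderings differ. No such interchange alters the product modulo $N$.
\end{prf}

\begin{thm}\label{fixed}
Fix a basis, and understand agreement and commutation modulo $N$.

(a) $E$ and $E_Y$ agree if and only if $T^I$ and $T^J$ commute for every crossing pair $(I,J)$. In this case all admissible encoders agree.

(b) $E$ and $E_s$ agree if and only if $T^I$ and $T^J$ commute for every crossing pair with $|I|\le|J|$.

(c) $E_s$ and $E_{s,Y}$ agree if and only if $T^I$ and $T^J$ commute for every crossing pair with $|I|=|J|$.

In particular, time equivalence implies harmonic equivalence, which implies that $E_s$ and $E_{s,Y}$ agree.
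\end{thm}

\begin{prf}
Admissible orders coincide on nested intervals, and generators of disjoint intervals commute. So only crossing pairs $(I,J)$ matter in Lemma \ref{swap}. The interval $J$ never comes first in $E$, and always comes first in $E_Y$. It comes first in $E_s$ exactly when $|I|\le|J|$, and in $E_{s,Y}$ exactly when $|I|<|J|$.
\end{prf}

\begin{cor}\label{every}
Every basis of $C$ has time equivalence if and only if $[C^I,C^J]=1$ for every crossing pair whose two granules are nontrivial.
\end{cor}

\begin{prf}
Sufficiency follows from Theorem \ref{fixed}(a). For necessity, an element of $C^I\setminus D^I$ and an element of $C^J\setminus D^J$ always belong to a common basis, and a group is generated by the complement of any proper subgroup.
\end{prf}

This contains the abelian case. It is harder to decide whether {\it some} basis has time equivalence. Consider the system over $S_3\times S_3$ of all sequences $(x^t,y^t)$ with $\operatorname{sgn}y^{t+1}=\operatorname{sgn}x^t$. Here $\ell=1$ and $\Gamma^{[0,1]}$ has order $2$. Its nontrivial generator has components $(\tau,\kappa)$ at time $0$ and $(\kappa',\tau')$ at time $1$, where $\tau,\tau'$ are any odd permutations and $\kappa,\kappa'$ are any even ones. This generator commutes with its shift exactly when $\kappa=\kappa'=1$. So $9$ of the $81$ constant bases have both equivalences, and the other $72$ have neither.

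\head{4.  COMMUTING SUPPLEMENTS IN A FINITE GROUP}

If $(I,J)$ is a crossing pair, then $I\cap J$ is a proper subinterval of both $I$ and $J$, and (\ref{comm}) gives
\begin{equation}\label{cross}
[C^I,C^J]\subset D^I\cap D^J .
\end{equation}
So crossing generators always commute up to shorter sequences; compare the commutative property in \cite[Subsection 8.2]{KM1}. We want to remove the error for all crossing pairs at once, in a time invariant way. In this section we solve the corresponding problem for a finite group with an automorphism.

We write $G'$ for the commutator subgroup of $G$, $Z(G)$ for its center, $\Cent_U(Y)$ for the centralizer of $Y$ in $U$, and $Q^x=x^{-1}Qx$. We use the following facts about finite groups (see \cite{ISA}).

(G1) If the Sylow subgroups of $G$ are abelian, then $G'\cap Z(G)=1$.

(G2) If a group $Y$ of order prime to $p$ acts on an abelian $p$-group $U$, then $U=\Cent_U(Y)[U,Y]$.

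(G3) An abelian normal subgroup whose order is prime to its index has a complement, and all its complements are conjugate.

(G4) A characteristically simple group is a direct power of a simple group. A normal subgroup of a direct product of nonabelian simple groups is a product of some of the factors.

{\it Throughout this section, $G$ is a finite group with abelian Sylow subgroups, $n$ is a prime not dividing $|G|$, and $\alpha$ is an automorphism of $G$ with $\alpha^n=1$.} A subgroup is {\it invariant} if $\alpha$ maps it to itself. These hypotheses pass to invariant subgroups.

If $\alpha$ permutes a set of subgroups whose cardinality divides $|G|$, then it fixes one of them, since each orbit has size $1$ or $n$. In particular an invariant subgroup has an invariant Sylow $p$-subgroup for each $p$. This remark does not need the Sylow subgroups to be abelian.

\begin{lem}\label{split}
Suppose $G$ is nonabelian. Then there are a normal subgroup $V$, which is abelian or a direct product of nonabelian simple groups, and an invariant proper subgroup $L$, such that
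$$
K=(K\cap V)(K\cap L)\qquad\text{for every }K\lhd G .
$$
\end{lem}

\begin{prf}
Let $F$ be the largest nilpotent normal subgroup of $G$. It is abelian, so $F\ne G$. Let $M$ be minimal among the invariant normal subgroups of $G$ that properly contain $F$. Then $M/F$ is characteristically simple, so it is a direct power of a simple group. Let $\pi$ be the set of primes dividing $|M/F|$. Every nontrivial quotient of $M/F$ has order divisible by each prime in $\pi$.

Let $p\in\pi$, and let $F_p$ be the Sylow $p$-subgroup of $F$. The normal subgroup $\Cent_M(F_p)$ of $M$ contains $F$ and a Sylow $p$-subgroup of $M$, so it equals $M$. Thus $F=F_\pi\times W$, where $F_\pi$ is a $\pi$-group contained in $Z(M)$, and $W$ is a $\pi'$-group. Since $M/W$ is a $\pi$-group, (G3) shows that the complements of $W$ in $M$ form one conjugacy class of $M$. Choose an invariant complement $Q$.

{\it Case 1: $Q$ is not normal in $M$.} Put $V=W$, and let $L$ be the normalizer of $Q$ in $G$. Then $L$ is invariant and proper. Let $K\lhd G$ and $x\in K$. Both $Q$ and $Q^x$ lie in $M\cap KQ$, which equals $(V\cap KQ)Q$ by the Dedekind law. Since $V$ is a $\pi'$-group and $KQ/K$ is a $\pi$-group, $V\cap KQ=V\cap K$. So $Q$ and $Q^x$ are complements of $V\cap K$ in $(V\cap K)Q$. By (G3), $Q^x=Q^v$ for some $v\in V\cap K$. Then $xv^{-1}\in K\cap L$, and
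$$
x\in(K\cap L)(K\cap V)=(K\cap V)(K\cap L).
$$

{\it Case 2: $Q$ is normal in $M$.} Then $M=W\times Q$, so $F\subset Z(M)$. If $M/F$ were abelian, $M$ would be nilpotent, contrary to the definition of $F$. So $M/F$ is a direct product of nonabelian simple groups, and $M=FM'$. By (G1), $F\cap M'=1$. Put $V=M'$, so that $V\simeq M/F$.

Let $P$ be a nontrivial invariant Sylow subgroup of $V$, and let $L$ be its normalizer in $G$. Then $L$ is invariant, and it is proper by (G4). Let $K\lhd G$ and $x\in K$. Both $P$ and $P^x$ are Sylow subgroups of $V\cap KP=(V\cap K)P$. Hence $P^x=P^v$ for some $v\in V\cap K$, and we finish as in Case 1.
\end{prf}

\begin{lem}\label{fit}
Let $V$ be as in Lemma \ref{split}. If $U$ and $Y$ are normal in $G$ and $U\subset V$, then $U=\Cent_U(Y)[U,Y]$.
\end{lem}

\begin{prf}
Suppose $V$ is abelian. The Sylow $p$-subgroup of $U$ is normal in $G$, and so it is centralized by a Sylow $p$-subgroup of $G$. Thus $Y$ acts on it through a group of order prime to $p$. Now use (G2) for each $p$.

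Otherwise, by (G4), $U$ and $[U,Y]$ are products of simple factors of $V$. Then $U=U_1\times[U,Y]$, where $U_1=\Cent_U([U,Y])$ is normal in $G$. Hence $[U_1,Y]\subset U_1\cap[U,Y]=1$.
\end{prf}

A {\it normal section} of $G$ is a pair $(K,D)$ of normal subgroups with $D\subset K$.

\begin{thm}\label{supp}
One can assign to each normal section $(K,D)$ of $G$ a subgroup $H(K,D)$ of $K$ so that:

(a) $H(K,D)D=K$;

(b) $H(\alpha K,\alpha D)=\alpha H(K,D)$;

(c) if $[K_1,K_2]\subset D_1\cap D_2$, then $H(K_1,D_1)$ and $H(K_2,D_2)$ commute.
\end{thm}

\begin{prf}
We use induction on $|G|$. If $G$ is abelian, take $H(K,D)=K$. Otherwise take $V$ and $L$ from Lemma \ref{split}, and let $H_L$ be an assignment for $L$. For a normal section $(K,D)$ of $G$, let $Y(K,D)$ be the kernel of the action of $G$ on $K/D$ by conjugation. Define
$$
H_0(K,D)=\Cent_K(Y(K,D)),\qquad
H(K,D)=H_0(K,D)\,H_L(K\cap L,D\cap L).
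$$
The groups $Y(K,D)$ and $H_0(K,D)$ are normal in $G$, so $H(K,D)$ is a subgroup of $K$. Property (b) holds because $L$ is invariant and both $H_0$ and $H_L$ satisfy (b).

Apply Lemma \ref{fit} with $U=K\cap V$ and $Y=Y(K,D)$. Since $[U,Y]\subset D$, it gives $K\cap V\subset H_0(K,D)D$. By induction, $K\cap L\subset H_L(K\cap L,D\cap L)D$. So the subgroup $H(K,D)D$ contains $(K\cap V)(K\cap L)=K$. This proves (a).

Now suppose $[K_1,K_2]\subset D_1\cap D_2$. Then $K_2\subset Y(K_1,D_1)$, so $H_0(K_1,D_1)$ commutes with all of $K_2$. Likewise $H_0(K_2,D_2)$ commutes with all of $K_1$. Finally,
$$
[K_1\cap L,K_2\cap L]\subset(D_1\cap L)\cap(D_2\cap L),
$$
so the two factors coming from $H_L$ commute by induction. This proves (c).
\end{prf}

\head{5.  CONSTRUCTION OF A BASIS WITH TIME EQUIVALENCE}

Let $C$ be a strongly controllable system over $A$. Choose a prime $n>2\ell$ that does not divide $|A|$, and let
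\begin{equation}\label{per}
G=\{\bc\in C:\sigma^n\bc=\bc\}.
\end{equation}
This group embeds in the direct product of $n$ copies of $A$. So it is finite, $n$ does not divide its order, and $\sigma$ acts on it with $\sigma^n=1$.

If $\bc\in C^I$ and $|I|\le n$, the sequences $\sigma^{in}\bc$, $i\in\Z$, have disjoint supports. Their product
$$
\rho(\bc)=\prod_{i\in\Z}\sigma^{in}\bc
$$
lies in $G$ because $C$ is closed, and it does not depend on the choice of $I$.

\begin{lem}\label{wrap}
Let $|I|\le n$. Then $\rho:C^I\to G$ is an injective homomorphism, $\rho(\bc)$ agrees with $\bc$ on $I$, $\rho\sigma=\sigma\rho$, and $\rho(C^I)\lhd G$.
\end{lem}

\begin{prf}
The sequence $\rho(\bc)$ is the periodic repetition of the segment of $\bc$ on any interval of $n$ points containing $I$. This gives the first three statements. If $\bh\in G$, then $\bh$ has period $n$, and so $\bh^{-1}\rho(\bc)\bh=\rho(\bh^{-1}\bc\bh)$. This gives the last.
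\end{prf}

\begin{thm}\label{basis}
Let $C$ be a strongly controllable system over a finite group $A$. Let $N\lhd A$, and suppose the Sylow subgroups of $A/N$ are abelian. Then $C$ has a constant basis for which all admissible encoders agree modulo $N$.
\end{thm}

\begin{prf}
Let $\bar G$ be the image of $G$ in $(A/N)^\Z$, and let $\bar\rho$ be $\rho$ followed by reduction modulo $N$. The group $\bar G$ embeds in a finite direct power of $A/N$, so its Sylow subgroups are abelian. Let $H$ be the assignment given by Theorem \ref{supp} for $\bar G$, with $\alpha=\sigma$.

For $I\in\cali$, Lemma \ref{wrap} shows that $(\bar\rho(C^I),\bar\rho(D^I))$ is a normal section of $\bar G$. Define a subgroup of $C^I$ by
$$
H^I=\{\bc\in C^I:\bar\rho(\bc)\in H(\bar\rho(C^I),\bar\rho(D^I))\}.
$$
By Theorem \ref{supp}(a), for each $\bc\in C^I$ there is $\bd\in D^I$ with $\bc\bd^{-1}\in H^I$. So $H^ID^I=C^I$. By Theorem \ref{supp}(b), $\sigma H^I=H^{I+1}$. For $0\le k\le\ell$, choose a transversal $T^{[0,k]}\subset H^{[0,k]}$ containing the identity, and put $T^{[t,t+k]}=\sigma^tT^{[0,k]}$. This is a constant basis with $T^I\subset H^I$ for all $I$.

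Let $(I,J)$ be a crossing pair. The interval $I\cup J$ has at most $2\ell+1\le n$ points, so $\bar\rho$ is a homomorphism on $C^{I\cup J}$. By (\ref{cross}),
$$
[\bar\rho(C^I),\bar\rho(C^J)]\subset\bar\rho(D^I)\cap\bar\rho(D^J).
$$
Let $\bg\in T^I$ and $\bh\in T^J$. Theorem \ref{supp}(c) gives $\bar\rho([\bg,\bh])=1$. The commutator $[\bg,\bh]$ agrees with $\rho([\bg,\bh])$ on $I\cup J$ and is the identity elsewhere, so all its components lie in $N$. Now apply Theorem \ref{fixed}(a).
\end{prf}

For a single system, only some of the primes matter. Recall that the state group of $C$ at time $t$ is $\Sigma^t=C/(C^{(-\infty,t-1]}C^{[t,\infty)})$ \cite{FT}. Its order is the number of states of $C$.

\begin{cor}\label{states}
Let $C$ be a strongly controllable system with finite alphabet $A$. Suppose the Sylow $p$-subgroups of $A$ are abelian for each prime $p$ dividing the number of states. Then $C$ has a constant basis for which all admissible encoders agree.
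\end{cor}

\begin{prf}
Let $K=\chi^0(C^{[0,0]})$. Then $K\lhd A$ and $K^\Z\subset C$. If $\bc$ is in the identity state at times $0$ and $1$, then its truncations to $[0,\infty)$ and $[1,\infty)$ lie in $C$, and so $c^0\in K$. Hence $|A/K|$ divides $|\Sigma^0||\Sigma^1|$.

Let $L$ be a minimal subgroup with $LK=A$. Then $L\cap K$ lies in the Frattini subgroup $\Phi(L)$. Every prime dividing $|L|$ divides $|L/\Phi(L)|$ (see \cite{ISA}), and therefore divides $|A/K|$. So the Sylow subgroups of $L$ are abelian.

Put $S=C\cap L^\Z$. A sequence in $C$ can be moved into $S$ by multiplying the components outside $L$ by elements of $K$. It follows that $S$ is $\ell$-controllable, and that $C^I=S^ID^I$ when $|I|\ge2$. By Theorem \ref{basis}, $S$ has a constant basis in which crossing generators commute. For $|I|\ge2$, the generators of $S$ for $I$ meet every coset of $D^I$ in $C^I$. (If the granule of $S$ is trivial, its only generator is the identity.) Choose $T^I$ among these generators, in a time invariant way. Intervals with one point belong to no crossing pair, so Theorem \ref{fixed}(a) applies.
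\end{prf}

\head{6.  CYCLIC SYSTEMS AND THE MAIN THEOREM}

We say a system is {\it cyclic} if it is the closure of the group generated by the shifts of one finite sequence. By Lemma \ref{ctl}, a cyclic system is strongly controllable.

\begin{thm}\label{cyclic}
Let $N\lhd A$. Let $S$ be a cyclic system over $A$ whose alphabet is a $p$-group with nonabelian image in $A/N$. Then there is no basis of $S$, constant or not, for which $E_s$ and $E_{s,Y}$ agree modulo $N$.
\end{thm}

\begin{prf}
Let $\calm$ be the set of continuous homomorphisms from $S$ to the additive group of the field $\F_p$. It is nonzero, since the alphabet is a nontrivial $p$-group.

A subset of $S$ generates a dense subgroup if and only if no nonzero $f\in\calm$ vanishes on it. Indeed, a subgroup which is not dense has a proper image in the projection of $S$ on some finite window. That projection is a finite $p$-group, so the image lies in a normal subgroup of index $p$. The other direction follows from continuity.

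Make $\calm$ a module over $R=\F_p[\zeta,\zeta^{-1}]$ by $\zeta f=f\circ\sigma^{-1}$. For a finite sequence $\bg\in S$ define
$$
\phi_\bg:\calm\to R,\qquad \phi_\bg(f)=\sum_{t\in\Z}f(\sigma^t\bg)\,\zeta^t .
$$
The sum is finite because $f$ depends on finitely many components. The map $\phi_\bg$ is $R$-linear. Let $\bx$ be a finite sequence whose shifts generate a dense subgroup of $S$. Then $\phi_\bx$ is injective.

We claim that any nonzero $\phi_\bg$ is injective. Suppose $\phi_\bg(f_0)\ne0$ and $\phi_\bg(f)=0$. We have $\phi_\bx(f)f_0=\phi_\bx(f_0)f$, since the two sides have the same image under $\phi_\bx$. Applying $\phi_\bg$ gives $\phi_\bx(f)\phi_\bg(f_0)=0$. As $R$ is an integral domain, $\phi_\bx(f)=0$, and so $f=0$.

Let $k\ge0$ be least such that some element of $\calm$ is nonzero on $S^{[0,k]}$. It exists because finite sequences are dense and $\calm$ is shift invariant. Choose $\bg\in S^{[0,k]}$ with $\phi_\bg\ne0$. By minimality of $k$, every $f\in\calm$ vanishes on each subgroup $D^{[t,t+k]}$ of $S$. In particular the granule of $[0,k]$ is nontrivial, so $k$ is at most the controllability index of $S$.

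Now take any basis of $S$, and let $\bg^{[t,t+k]}$ be the generator in the coset $(\sigma^t\bg)D^{[t,t+k]}$. Then
$$
f(\bg^{[t,t+k]})=f(\sigma^t\bg)\qquad\text{for all }f\in\calm,\ t\in\Z .
$$
Since $\phi_\bg$ is injective, no nonzero $f$ vanishes on all the $\bg^{[t,t+k]}$, $t\in\Z$. So these sequences generate a dense subgroup of $S$, and their components at time $0$ generate the alphabet.

Their intervals all have the same length, so any two are disjoint or crossing. If $E_s$ and $E_{s,Y}$ agreed modulo $N$, these generators would commute modulo $N$, by Theorem \ref{fixed}(c). The alphabet would then have abelian image in $A/N$, a contradiction.
\end{prf}

{\it Remark:} For $N=1$ this obstruction cannot be removed by recoding. A continuous group isomorphism between systems which commutes with $\sigma$ is a sliding block map, so it takes finite sequences to finite sequences. It therefore preserves the property of being cyclic with a nonabelian $p$-group as alphabet.

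To find a cyclic system of this kind inside a given system, we need finite sequences all of whose components lie in one Sylow subgroup.

\begin{lem}\label{syl}
Let $C$ be a strongly controllable system with alphabet $A$, and let $p$ be a prime. There is a Sylow $p$-subgroup $Q$ of $A$ such that every element of $Q$ is the component at time $0$ of a finite sequence in $C\cap Q^\Z$.
\end{lem}

\begin{prf}
Let $G$ be as in (\ref{per}). By the counting remark before Lemma \ref{split}, $G$ has a $\sigma$-invariant Sylow $p$-subgroup $P$. The $p$-group $\chi^t(P)$ does not depend on $t$. Let $Q$ be a Sylow $p$-subgroup of $A$ containing it.

For $0\le j\le\ell$, put $I_j=[-j,\ell-j]$ and $A_j=\chi^0(C^{I_j})$. These groups are normal in $A$, and $A=A_0A_1\cdots A_\ell$ by Lemma \ref{ctl}. Since $\rho(C^{I_j})$ is normal in $G$, it meets $P$ in a Sylow $p$-subgroup. So by Lemma \ref{wrap},
$$
P_j=\{\bc\in C^{I_j}:\rho(\bc)\in P\}
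$$
is a Sylow $p$-subgroup of $C^{I_j}$, and $P_j\subset Q^\Z$. Then $\chi^0(P_j)$ is a Sylow $p$-subgroup of $A_j$ contained in $Q$, so it equals $Q\cap A_j$.

For normal subgroups $U,V$ of $A$, comparison of orders gives $Q\cap UV=(Q\cap U)(Q\cap V)$. Hence $Q=\chi^0(P_0P_1\cdots P_\ell)$.
\end{prf}

\begin{thm}\label{main}
Let $C$ be a complete, time invariant, strongly controllable group system with finite alphabet $A=\chi^0(C)$, and let $N\lhd A$. The following are equivalent.

(i) The Sylow subgroups of $A/N$ are abelian.

(ii) Every strongly controllable subsystem of $C$ has a constant basis for which all admissible encoders, and in particular $E$, $E_Y$, $E_s$, and $E_{s,Y}$, agree modulo $N$.

(iii) Every strongly controllable subsystem of $C$ has a basis with time equivalence modulo $N$.

(iv) Every strongly controllable subsystem of $C$ has a basis with harmonic equivalence modulo $N$.

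(v) Every strongly controllable subsystem of $C$ has a basis for which $E_s$ and $E_{s,Y}$ agree modulo $N$.
\end{thm}

\begin{prf}
Theorem \ref{basis} shows that (i) implies (ii), which clearly implies (iii). By Theorem \ref{fixed}, (iii) implies (iv) and (iv) implies (v).

Suppose (i) fails at the prime $p$, and take $Q$ from Lemma \ref{syl}. Then $QN/N$ is a Sylow $p$-subgroup of $A/N$, so it is nonabelian. Hence there are finite sequences $\bg,\bh\in C\cap Q^\Z$ with $[g^0,h^0]\notin N$. Choose $m$ so that both are the identity outside $[-m+1,m-1]$, and put
$$
\bx=\bg\cdot\sigma^m\bh .
$$
The components of $\bx$ at times $0$ and $m$ are $g^0$ and $h^0$. So the cyclic subsystem generated by $\bx$ has an alphabet which lies in $Q$ and contains $g^0$ and $h^0$. By Theorem \ref{cyclic}, (v) fails.
\end{prf}

Let $A^*$ be the subgroup generated by the commutator subgroups of all Sylow subgroups of $A$. It is the smallest normal subgroup whose quotient has abelian Sylow subgroups. Taking $C=A^\Z$ gives the following.

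\begin{cor}\label{alph}
Let $A$ be any finite group. Every strongly controllable system over $A$ has a constant basis for which the four encoders agree modulo $A^*$. If $N\lhd A$ does not contain $A^*$, then some strongly controllable system over $A$ has neither time equivalence nor harmonic equivalence modulo $N$, for any basis.
\end{cor}

\head{7.  SYSTEMS WITH A NONABELIAN SYLOW SUBGROUP}

In this section $N=1$. Let $\Delta$ be the dihedral group of order $8$, generated by involutions $d$ and $e$, with center generated by $z=[d,e]$. Elements of the cosets $d^ue^v\langle z\rangle$ and $d^{u'}e^{v'}\langle z\rangle$ commute exactly when $uv'=u'v$ in $\F_2$.

\head{7.1  Harmonic equivalence without time equivalence}

If $\ell\le1$, the two intervals of a crossing pair have equal length, and the two equivalences coincide by Theorem \ref{fixed}. They differ at $\ell=2$, even if a change of basis is allowed.

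\begin{prop}\label{sep}
There is a system with $\ell=2$ which has a constant basis with harmonic equivalence, but no basis with time equivalence.
\end{prop}

\begin{prf}
Let $C$ consist of the sequences over $\Delta\times\F_2\times\F_2$ with
$$
c^t=\bigl(d^{u(t-2)}e^{v(t)}z^{w(t)},\ u(t),\ v(t-1)\bigr),
$$
where $u,v,w:\Z\to\F_2$ are arbitrary. This is a $2$-controllable system, and $\bc\mapsto(u,v)$ is a homomorphism. A sequence lies in $C^I$ exactly when $u(t)=0$ unless $[t,t+2]\subset I$, $v(t)=0$ unless $[t,t+1]\subset I$, and $w(t)=0$ unless $t\in I$.

So the granules of $[t,t+2]$, $[t,t+1]$, and $[t,t]$ have order $2$. They are represented by the sequences in which only $u(t)$, only $v(t)$, or only $w(t)$ is nonzero. In this basis the only noncommuting generators belong to the crossing pairs $I=[t,t+2]$, $J=[t+2,t+3]$. Since $|I|>|J|$, Theorem \ref{fixed}(b) gives harmonic equivalence.

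In any basis, the nontrivial generator of $[0,2]$ has $u(0)=1$ and $v(2)=0$, and that of $[2,3]$ has $u(0)=0$ and $v(2)=1$. Their components at time $2$ do not commute, so time equivalence fails.
\end{prf}

\head{7.2  Blocking}

For $m\ge1$, the {\it $m$-blocked system} of $C$ is obtained by regarding $(c^{mt},\ldots,c^{mt+m-1})$ as a single letter at time $t$.

\begin{prop}\label{block}
If $C$ has controllability index $\ell\ge1$ and $m\ge2\ell$, then its $m$-blocked system has a constant basis with time equivalence. For each $\ell\ge1$, there is a system of index $\ell$ such that no $m$-blocked system with $m<2\ell$ has a basis with time equivalence.
\end{prop}

\begin{prf}
Let $m\ge2\ell$. The blocked system is $1$-controllable. By Lemma \ref{ctl}, $C^{[-m,m-1]}$ is a product of groups $C^{[t,t+\ell]}$, each supported in a single block or in $[-\ell,\ell-1]$. So the generators for the pair of blocks $-1,0$ can be chosen in $C^{[-\ell,\ell-1]}$. Their shifts by different multiples of $m$ have disjoint supports, and Theorem \ref{fixed}(a) applies.

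For the second statement, take the sequences over $\Delta$ with $c^t=d^{u(t)}e^{u(t-\ell)}z^{w(t)}$. Such a sequence lies in $C^I$ exactly when $u(t)=0$ unless $[t,t+\ell]\subset I$, and $w(t)=0$ unless $t\in I$. This system has index $\ell$. Let $m<2\ell$ and $s=\min(\ell,m)-1$. Then $s-\ell$, $s$, and $s+\ell$ lie in blocks $i$, $0$, and $j$, where $i<0<j$.

On the sequences supported in blocks $[i,0]$, we have $u(s)=0$, while $u(s-\ell)$ induces a nonzero homomorphism on the granule. So in any basis, some generator of $[i,0]$ has $c^s\in e\langle z\rangle$. In the same way, some generator of $[0,j]$ has $c^s\in d\langle z\rangle$. These generators belong to a crossing pair and do not commute.
\end{prf}

\head{7.3  Deciding time equivalence for one system}

Theorem \ref{main} concerns a system together with its subsystems. The last result shows that for a single system there is no polynomial time test in terms of generators of the alphabet, unless P${}={}$NP.

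Let $A$ be a subgroup of $\F_2^r\times\Delta^m$ whose first two coordinates $\xi,\eta$ map it onto $\F_2^2$. Define
$$
C(A)=\{\bc\in A^\Z:\xi(c^t)=\eta(c^{t+1})\text{ for all }t\}.
$$
This system has two states and $\ell=1$.

\begin{prop}\label{np}
Given a list of elements generating $A$, it is NP-hard to decide whether $C(A)$ has a basis with time equivalence.
\end{prop}

\begin{prf}
The granule of $[t,t+1]$ has order $2$. The two components $X,Y$ of its nontrivial generator can be any elements of $A$ with $(\xi,\eta)(X)=(1,0)$ and $(\xi,\eta)(Y)=(0,1)$. By Theorem \ref{fixed}(a), a basis with time equivalence exists exactly when some such $X$ and $Y$ commute.

Given a list of triples from $\{1,\ldots,q\}$, it is NP-complete to decide whether there are bits $u_1,\ldots,u_q$ with exactly one $1$ in each triple \cite{SCH}. Let $W=\F_2^{2+2q}$, with coordinates $\xi,\eta,x_1,\ldots,x_q,y_1,\ldots,y_q$. Form a list of pairs $(\lambda,\mu)$ of linear forms on $W$, consisting of
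$$
(\eta,y_i),\quad(\xi,x_i),\quad(\xi+\eta,\,x_i+y_i)
$$
for each $i$, and
$$
(\eta,\,\xi+x_i+x_j+x_k),\quad(x_i,y_j)
$$
for each triple $i<j<k$. Let $A$ consist of the tuples formed by a vector $w\in W$ and, for each pair, an element of $d^{\lambda(w)}e^{\mu(w)}\langle z\rangle$. This group is generated by lifts of a basis of $W$ and one copy of $z$ for each pair, so the input has polynomial size.

Elements $X,Y$ as above commute exactly when $\lambda(X)\mu(Y)=\lambda(Y)\mu(X)$ for every pair. The first three kinds of pair say that $y_i(X)=0$, $x_i(Y)=0$, and $x_i(X)=y_i(Y)$. Call the last common value $u_i$. The remaining pairs then say that $u_i+u_j+u_k=1$ and $u_iu_j=0$ in $\F_2$. These two equations hold exactly when one of $u_i,u_j,u_k$ is $1$ and the other two are $0$.
\end{prf}

\begin{thebibliography}{99}

\bibitem{KIT} B. Kitchens, ``Expansive dynamics on zero-dimensional groups,'' {\it Ergodic Theory Dynam. Systems}, vol. 7, pp. 249--261, 1987.

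\bibitem{FT} G. D. Forney, Jr. and M. D. Trott, ``The dynamics of group codes: state spaces, trellis diagrams, and canonical encoders,'' {\it IEEE Trans. Inform. Theory}, vol. 39, pp. 1491--1513, 1993.

\bibitem{JW} J. C. Willems, ``Models for dynamics,'' {\it Dynamics Reported}, vol. 2, pp. 171--269, 1989.

\bibitem{LM} H.-A. Loeliger and T. Mittelholzer, ``Convolutional codes over groups,'' {\it IEEE Trans. Inform. Theory}, vol. 42, pp. 1660--1686, 1996.

\bibitem{KM1} K. M. Mackenthun Jr., ``Time and harmonic study of strongly controllable group systems, group shifts, and group codes,'' arXiv:1211.2340.

\bibitem{KM2} K. M. Mackenthun Jr., ``Any strongly controllable group system or group shift or any linear block code is a linear system whose input is a generator group,'' arXiv:1709.08265.

\bibitem{KM3} K. M. Mackenthun Jr., ``Any strongly controllable group system or group shift or any linear block code is isomorphic to a generator group,'' arXiv:2208.06953.

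\bibitem{TAU} D. R. Taunt, ``On $A$-groups,'' {\it Proc. Cambridge Philos. Soc.}, vol. 45, pp. 24--42, 1949.

\bibitem{BRO} A. M. Broshi, ``Finite groups whose Sylow subgroups are abelian,'' {\it J. Algebra}, vol. 17, pp. 74--82, 1971.

\bibitem{KS} B. Kitchens and K. Schmidt, ``Automorphisms of compact groups,'' {\it Ergodic Theory Dynam. Systems}, vol. 9, pp. 691--735, 1989.

\bibitem{ISA} I. M. Isaacs, {\it Finite Group Theory}. Providence, RI: Amer. Math. Soc., 2008.

\bibitem{SCH} T. J. Schaefer, ``The complexity of satisfiability problems,'' in {\it Proc. 10th ACM Symp. Theory of Computing}, pp. 216--226, 1978.

\end{thebibliography}

\end{document}
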